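# MergeSkip: Inner Steps Provably Shorten the Chain of LoRA

Claude

*Autonomous unpublished manuscript*

## Abstract

A chain of LoRA fine-tunes an $m\times n$ weight matrix, $m\ge n$, by repeatedly training an adapter of rank $r$ and merging it into the frozen weights. We ask how many merges are needed when the number of inner steps spent on each adapter is not limited. For a smooth and strongly convex loss with condition number $\kappa$, Nesterov's method gives a chain of length $O(\frac nr\sqrt\kappa\log\frac1\varepsilon)$. We show that, up to logarithmic factors, the optimal length is

$$\frac nr\,\min\Big\{\sqrt\kappa,\ \Big(\frac{m}{n}\,\kappa\Big)^{1/3}\Big\}\log\frac1\varepsilon .$$

This holds when $n\gtrsim\sqrt\kappa$ and $\sqrt n\lesssim r\le n/200$, again up to logarithms. For square matrices, inner steps thus lower the exponent of $\kappa$ from $1/2$ to $1/3$. For very tall matrices they do not help. The lower bound covers all randomized methods and all ranks $r\le n/200$. The upper bound rests on a coupling under which a Gaussian matrix and a shifted copy of it differ by a matrix of low rank.

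## 1 Introduction

We consider the fine-tuning problem

$$\min_{W\in\mathbb R^{m\times n}}f(W),\qquad m\ge n,$$

started from pre-trained weights $W^0$.

### 1.1 Chains of low-rank adapters

LoRA (Hu et al., 2021) freezes $W^0$ and trains an adapter $BA$ of rank at most $r$. One adapter cannot reach a general solution. ReLoRA (Lialin et al., 2023) and Chain of LoRA (COLA; Xia et al., 2024) therefore merge the trained adapter into the weights and start a new one. We call one such round a *link*, and the gradient evaluations within it *inner steps*.

Chapter 8 of the thesis of Malinovskii (2026), based on Malinovsky et al. (2024), analyzes RAC-LoRA, in which one factor of each adapter is random and frozen. On a smooth strongly convex loss it converges in $O(\frac nr\kappa\log\frac1\varepsilon)$ links. Every matrix is a sum of $\lceil n/r\rceil$ adapters, so Nesterov's method can also be run as a chain, of length $O(\frac nr\sqrt\kappa\log\frac1\varepsilon)$.

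### 1.2 Local steps and inner steps

Chapter 2 of the same thesis shows, through ProxSkip (Mishchenko et al., 2022), that many cheap local steps reduce the number of communication rounds. A merge is the counterpart of a communication round, since it is the only operation that rewrites the frozen model. Yet the thesis's analysis of RAC-LoRA finds no gain from several steps per link, and it recommends a single one. This suggests a question.

> *Can inner steps shorten a chain of low-rank adapters, and if so, how short can the chain be?*

One might expect $\sqrt\kappa$ to be the limit. In distributed optimization, unlimited local work does not beat $\sqrt\kappa$ rounds for a broad class of methods (Arjevani and Shamir, 2015). We show that chains behave differently.

## 2 Contributions

Throughout,

$$\tau:=\min\big\{\sqrt\kappa,\ (\kappa m/n)^{1/3}\big\}.$$

**Table 1.** Chain length for smooth strongly convex losses. The factor $\log\frac1\varepsilon$ is omitted.

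| Method | Inner steps per link | Links | Links if $m=n$ |
|---|---|---|---|
| RAC-LoRA | one | $O(\frac nr\kappa)$ | $O(\frac nr\kappa)$ |
| Nesterov's method as a chain | at most one | $O(\frac nr\sqrt\kappa)$ | $O(\frac nr\sqrt\kappa)$ |
| **MergeSkip** (Theorem 1) | many | $\tilde O(\frac nr\tau)$ | $\tilde O(\frac nr\kappa^{1/3})$ |
| **Lower bound** (Theorem 2) | unlimited | $\Omega(\frac nr\tau)$ | $\Omega(\frac nr\kappa^{1/3})$ |

- **A shorter chain.** We design MergeSkip, which needs $\tilde O(\frac nr\tau\log\frac1\varepsilon)$ links once $r$ exceeds $\sqrt n$ by a logarithmic factor. We know of no earlier chain with a dependence on $\kappa$ better than $\sqrt\kappa$ in high dimension.
- **A matching lower bound.** No choice of subspaces, inner solver, memory or randomization does better. In particular, the aspect ratio $m/n$ affects the complexity, although it appears in neither of the earlier rates.
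- **Low-rank transport of Gaussian matrices.** The mean of a standard Gaussian matrix can be moved by any $V$ through a perturbation of rank $\tilde O(\|V\|_F+\sqrt n)$, even when $V$ has full rank (Lemma 1).

### 2.1 Related work

Convergence guarantees for low-rank training with changing subspaces were also given by He et al. (2024) and Lou et al. (2025).

Our techniques are closest to those of parallel convex optimization. Bubeck et al. (2019) combine Gaussian smoothing with local knowledge of the smoothed function and the acceleration scheme of Monteiro and Svaiter (2013). Carmon et al. (2020) show that about $(R/\rho)^{2/3}$ exact minimizations over balls of radius $\rho$ are necessary and sufficient at distance $R$ from the optimum. Our exponent comes from theirs. The new part is the connection, in both directions, between Euclidean balls and low-rank neighborhoods, which are unbounded and have measure zero.

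The outer loop of MergeSkip is the accelerated proximal point method (Güler, 1992). Lemma 1 uses the description of spectra under perturbations of bounded rank (Thompson, 1976). Lemma 2 uses Chebyshev extrapolation as in approximate inclusion–exclusion (Linial and Nisan, 1990). Adding noise to answers so that a sample can be reused is an idea from adaptive data analysis (Dwork et al., 2015). The hard instance builds on the maximum function of Nemirovski (1994), the smoothing of Guzmán and Nemirovski (2015), and strongly convex chains as in Drori and Taylor (2022).

## 3 Preliminaries

We write $\|\cdot\|$ for the Frobenius norm. A standard Gaussian matrix has independent $N(0,1)$ entries. Constants denoted $c$, $C$, $C_1$ or hidden in $O(\cdot)$ are absolute.

**Assumption 1.** The loss $f$ is $L$-smooth and $\mu$-strongly convex, and $f(W^0)-f^\star\le\Delta$, where $f^\star=\min f$. We set $\kappa=L/\mu$.

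A point $W$ is an *$\varepsilon$-solution* if $f(W)-f^\star\le\varepsilon\Delta$.

**Definition 1 (Chain method).** In link $t=0,\dots,T-1$, a chain method of rank $r$ takes any finite number of inner steps. In each one it chooses $X$ with $\operatorname{rank}X\le r$ and receives $f(W^t+X)$ and $\nabla f(W^t+X)$. It then merges: $W^{t+1}=W^t+X^t$ with $\operatorname{rank}X^t\le r$. The output is $W^T$. All choices may be random and may depend on $L,\mu,\Delta,\varepsilon$ and on everything seen so far.

With exact gradients, ReLoRA, COLA and RAC-LoRA are chain methods for any first-order inner solver. Access to the full gradient is only a convenience. If we append a zero column to $B$ and the row $e_j^\top$ to $A$, the derivative with respect to the new column is the $j$-th column of $\nabla f$. So factor gradients at rank $r+1$ carry the same information.

For accuracy $\varepsilon\in(0,\frac12]$ and failure probability $\delta\in(0,\frac12]$, let

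$$\Lambda:=\log\frac{m\kappa\log(2/\varepsilon)}{\delta}.$$

## 4 The MergeSkip Algorithm

The method keeps noise in the frozen weights on purpose. They have the form $W=\bar x+\sigma G$, where $G$ is standard Gaussian, $\bar x$ is called the *anchor*, and $\sigma^2=\Delta/(4Lmn)$. The smoothed loss

$$F(x):=\mathbb E f(x+\sigma G)$$

is $L$-smooth and $\mu$-strongly convex, and

$$f\le F\le f+\Delta/8. \tag{1}$$

The next two lemmas show that inner steps can evaluate $\nabla F$ throughout a Euclidean ball around the anchor. They are proved in Appendix B.

### 4.1 Moving the anchor with an adapter

**Lemma 1 (Low-rank transport).** There is $C_1\ge1$ with the following property. For every $V\in\mathbb R^{m\times n}$ there is a randomized map $\mathrm{Shift}_V$ such that, if $G$ is standard Gaussian, then so is $G'=\mathrm{Shift}_V(G)$. Moreover, for each $\delta\in(0,1)$, with probability at least $1-\delta$,

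$$\operatorname{rank}(V+G'-G)\le C_1\Big(\|V\|\sqrt{\log(2n)}+\sqrt{n\log(2n/\delta)}\Big).$$

To see why, take $m=n$ and $V=tI$. Adding $V$ translates the spectrum of the symmetric part of $G$. A semicircle and a small translate of it share most of their mass, so relocating a few eigenvalues has nearly the same effect in distribution.

### 4.2 Removing the noise from the gradient

One gradient $\nabla f(x+\sigma G)$ is too noisy for our purpose, and an adapter can resample only $r$ of the $n$ columns of $G$. We therefore resample a few columns and extrapolate.

For $\eta\in(0,1)$ put $\ell=\log(4/\eta)$, $d=\lceil 2\ell^2n/r\rceil$, $q=1/\cosh(\ell/d)$ and $S=4\cdot9^d$. Define weights $w_j$ by

$$\sum_{j=0}^dw_ju^j=\frac{T_d(u/q)}{T_d(1/q)},$$

where $T_d$ is the Chebyshev polynomial. Given $G$, draw matrices $G_{j,i}$ independently: each column of $G$ is kept with probability $q^j$, and is otherwise replaced by a fresh Gaussian column. Let

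$$\mathrm{Est}(x,G)=\sum_{j=0}^d\frac{w_j}{S}\sum_{i=1}^S\nabla f(x+\sigma G_{j,i}).$$

**Lemma 2 (Extrapolation).** For fixed $x$ and standard Gaussian $G$,

$$\mathbb E\|\mathrm{Est}(x,G)-\nabla F(x)\|\le\eta L\sigma\sqrt{mn}.$$

With probability at least $1-(d+1)Se^{-r/12}$, every $G_{j,i}-G$ has rank at most $r/2$.

### 4.3 Three operations

- **Jump**$(x)$. Draw a fresh $G$ and move the weights to $x+\sigma G$ using $\lceil n/r\rceil$ merges. The anchor becomes $x$.
- **Step**$(x)$. Let $G'=\mathrm{Shift}_{(x-\bar x)/\sigma}(G)$ and move the weights to $x+\sigma G'$ using one merge. The anchor becomes $x$ and the noise becomes $G'$.
- **Query**$(x)$. Let $G'=\mathrm{Shift}_{(x-\bar x)/\sigma}(G)$ and return $\mathrm{Est}(x,G')+\nu Z$, where $Z$ is a fresh standard Gaussian matrix. This uses inner steps only. The anchor and the noise do not change.

The small parameters $\eta$ and $\nu$ are fixed in Appendix C.2. Step and Query will be used only for $x$ within distance

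$$\rho:=\frac{\sigma r}{4C_1\sqrt{\log(2n)}}$$

of the anchor.

### 4.4 The method

Assume $m/n\le\sqrt\kappa$, so that $\tau=(\kappa m/n)^{1/3}$. Set

$$R=\sqrt{\frac\Delta\mu},\quad \lambda=\mu\tau^2,\quad\theta=\frac1{\sqrt8\,\tau},\quad N=\Big\lceil\frac6\theta\Big\rceil,\quad h=\frac\rho8,\quad\xi=\min\Big\{h,\frac{R}{4\kappa\sqrt N}\Big\}.$$

Note that $\mu\le\lambda\le L$.

**Algorithm 1: MergeSkip (one epoch)**

**Input:** $x^0$ with $f(x^0)-f^\star\le\Delta$. Set $z^0=x^0$.

For $k=0,\dots,N-1$:

1. Set $y^k=(x^k+\theta z^k)/(1+\theta)$ and call Jump$(y^k)$.
2. Set $u=y^k$ and $\gamma=\min\{h/(4LR),\,1/\lambda\}$.
3. Repeat $\lceil(1+\kappa)\log(4h/\xi)\rceil$ times, without merging:
$$u\leftarrow u-\frac{\mathrm{Query}(u)+(u-y^k)/\gamma}{L+1/\gamma}.$$
4. Call Step$(u)$. If $\gamma<1/\lambda$, set $\gamma\leftarrow\min\big\{\frac1\lambda,\ \gamma\big(1+\frac h{\|u-y^k\|+h}\big)\big\}$ and return to line 3.
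5. Set $x^{k+1}=u$ and $z^{k+1}=(1-\theta)z^k+\theta y^k-\frac1{4\theta}(y^k-x^{k+1})$.

**Output:** $x^N$.

Lines 2–4 compute a proximal step from $y^k$ by following its regularization path. The number of merges they use is governed by the distance traveled. The conditioning of the proximal problem is paid for in inner steps.

## 5 Theory

### 5.1 Two lemmas

The first lemma analyzes an epoch under accurate answers. The second shows that the answers are accurate and the rank limit is respected. Both are proved in Appendix C.

**Lemma 3.** Suppose each Query$(x)$ returns a matrix within $\mu\xi/2$ of $\nabla F(x)$. Then every Step and Query is made within distance $\rho$ of the anchor, and $f(x^N)-f^\star\le\Delta/2$. The epoch makes $O(\tau)$ Jumps, $O(\frac nr\tau\Lambda^{3/2})$ Steps, and at most $Q=e^{O(\Lambda)}$ operations in all.

**Lemma 4.** Let $r\ge C\sqrt n\,\Lambda$ and $J=\lceil\log_2(1/\varepsilon)\rceil$. There are $\nu>0$ and $\eta=e^{-O(\Lambda)}$ such that the following holds with probability at least $1-\delta/J$. The hypothesis of Lemma 3 is satisfied, and every adapter evaluated or merged in the epoch has rank at most $r$.

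### 5.2 Main theorem

**Theorem 1 (Upper bound).** Let Assumption 1 hold and let $C\sqrt n\,\Lambda\le r\le n$. There is a chain method of rank $r$ that outputs an $\varepsilon$-solution with probability at least $1-\delta$ after

$$O\Big(\frac nr\,\tau\,\Lambda^{3/2}\log\frac1\varepsilon\Big)$$

links. It takes $\exp\big(O(\frac nr\Lambda^2)\big)$ inner steps in total.

*Proof.* If $m/n>\sqrt\kappa$, then $\tau=\sqrt\kappa$. In this case we run Nesterov's method, reaching each query point by $\lceil n/r\rceil$ merges.

Otherwise we run $J$ epochs of Algorithm 1, halving $\Delta$ after each. We then move the weights to the last output using $\lceil n/r\rceil$ merges. We abort if the rank limit or the operation counts of Lemma 3 would be exceeded. By Lemmas 3 and 4, each epoch halves the bound on the gap within $O(\frac nr\tau\Lambda^{3/2})$ links, except with probability $\delta/J$. There are at most $JQ(d+1)S$ inner steps, and $d=O(\frac nr\Lambda^2)$. ∎

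### 5.3 Lower bound

**Theorem 2 (Lower bound).** Let $\kappa\ge C$, $\varepsilon\le1/100$, $n^2\ge C\kappa\log(\kappa/\varepsilon)$ and $1\le r\le n/200$. For every chain method of rank $r$ with

$$T\le c\,\frac nr\,\tau\log\frac1\varepsilon$$

links, there is a loss satisfying Assumption 1 on which it outputs an $\varepsilon$-solution with probability at most $1/10$.

The proof is in Appendix D. It hides a sequence of random directions inside a subspace that is far from all low-rank matrices. An adapter large enough to expose a later direction must leave this subspace. A convex penalty for leaving then masks that direction.

### 5.4 How much do inner steps help?

**Square matrices.** Let $m=n$ be a large fixed power of $\kappa$, and let $\varepsilon=\kappa^{-2}$. A method that takes one gradient per link needs $\Omega(\sqrt\kappa)$ links, even if it is randomized and its merges have full rank (Woodworth and Srebro, 2016; Simchowitz, 2018). MergeSkip needs $O(\frac nr\kappa^{1/3}\log^{5/2}\kappa)$ links. This is smaller whenever $n/r\ll\kappa^{1/6}/\log^{5/2}\kappa$.

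**Tall matrices.** If $m/n\ge\sqrt\kappa$, Theorem 2 shows that Nesterov's method is an optimal chain up to a constant factor. In this regime, additional inner steps give no gain in the worst case.

**Where the exponent comes from.** Ignoring logarithms, one adapter moves the anchor by $\sigma r$. For the price of one Jump, we can therefore explore a distance $\sigma n\approx R/\sqrt{\kappa m/n}$. Ball acceleration turns the ratio $\sqrt{\kappa m/n}$ into its power $2/3$.

**Limitations.** These results count merges only. MergeSkip stores full-size matrices, and its number of inner steps is quasi-polynomial even when $n/r$ is constant, so it is not a practical method. Its inner steps change both factors of the adapter. Theorem 1 therefore does not show that inner steps help when one factor is frozen, as in RAC-LoRA. Theorem 2 does apply to that case.

## 6 Concluding Remarks

We have determined the optimal length of a chain of low-rank adapters, up to a factor $\Lambda^{3/2}$, for high-dimensional strongly convex losses and ranks between $C\sqrt n\,\Lambda$ and $n/200$. Two questions remain open. For square matrices and ranks below $\sqrt n$, we know only that the length lies between $\frac nr\kappa^{1/3}\log\frac1\varepsilon$ and $\frac nr\sqrt\kappa\log\frac1\varepsilon$, up to constants. We also do not know whether polynomially many inner steps suffice for the rate of Theorem 1.

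## Appendix A: Basic Facts

**(F1) Proximal path.** Let $F$ be convex and differentiable, and let $p_\gamma=\operatorname{prox}_{\gamma F}(y)$. Then $\|p_\gamma-y\|$ is nondecreasing in $\gamma$ and is at most $\gamma\|\nabla F(y)\|$. For $\gamma'\ge\gamma$, the optimality condition gives $p_\gamma=\operatorname{prox}_{\gamma'F}\big(y+(\gamma'/\gamma-1)(y-p_\gamma)\big)$. By nonexpansiveness,

$$\|p_{\gamma'}-p_\gamma\|\le(\gamma'/\gamma-1)\|p_\gamma-y\|.$$

**(F2) Moreau envelope.** If $\varphi$ is $\mu_0$-strongly convex, then $W\mapsto\min_Y\{\varphi(Y)+\frac1{2\gamma}\|Y-W\|^2\}$ is $\frac1\gamma$-smooth and $\frac{\mu_0}{1+\gamma\mu_0}$-strongly convex. Its gradient is $(W-\operatorname{prox}_{\gamma\varphi}(W))/\gamma$.

**(F3) Converse of interlacing** (Horn and Johnson, 2013, Section 4.3). Let a real symmetric $A$ have eigenvalues $\alpha_i$, and let $\alpha_1\le\beta_1\le\alpha_2\le\dots\le\alpha_k\le\beta_k$. Then $A+vv^\top$ has eigenvalues $\beta_i$ for some real vector $v$.

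**(F4) Density of states** (Aizenman et al., 2017, Theorem 1, rescaled). Let $H$ be $k\times k$ standard Gaussian. The expected number of eigenvalues of $(H+H^\top)/2$ in an interval $I$ is at most $C\sqrt k\,|I|$.

**(F5) Gordon's inequalities** (Gordon, 1985; Davidson and Szarek, 2001). Let $A$ be $k\times D$ standard Gaussian with $k\ge D$, and let $\mathcal T$ be a subset of the unit sphere of $\mathbb R^k$. Then $\mathbb E\,s_{\min}(A)\ge\sqrt k-\sqrt D$ and

$$\mathbb E\sup_{x\in\mathcal T}\|A^\top x\|\le\sqrt D+\mathbb E\sup_{x\in\mathcal T}\langle g,x\rangle,\qquad g\sim N(0,I_k).$$

In particular, $\mathbb E\|A\|_{\rm op}\le\sqrt k+\sqrt D$.

**(F6) Spherical caps.** If $U$ is uniform on the unit sphere of $\mathbb R^k$, then $\mathbb P(|\langle U,v\rangle|>\omega\|v\|)\le2e^{-k\omega^2/2}$.

## Appendix B: Analysis of the Two Primitives

### B.1 Proof of Lemma 1

**STEP 1 (Close spectra differ by low rank).** For a nondecreasing $\alpha\in\mathbb R^k$, let $\mathcal N_\alpha(x)=\#\{i:\alpha_i\le x\}$, and put $\alpha_i=+\infty$ for $i>k$. Suppose $|\mathcal N_\alpha-\mathcal N_\beta|\le s$ everywhere, for an integer $s$. We claim that some orthogonal $O$ satisfies

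$$\operatorname{rank}\big(O\operatorname{diag}(\beta)O^\top-\operatorname{diag}(\alpha)\big)\le2s. \tag{2}$$

The hypothesis gives $\beta_i\le\alpha_{i+s}$. Define

$$\alpha^{(j)}_i=\max\{\alpha_i,\min\{\beta_i,\alpha_{i+j}\}\}.$$

Then $\alpha^{(0)}=\alpha$, $\alpha^{(s)}=\max\{\alpha,\beta\}$, and $\alpha^{(j)}_i\le\alpha^{(j+1)}_i\le\alpha^{(j)}_{i+1}$. By (F3), $s$ rank-one additions turn the spectrum $\alpha$ into $\max\{\alpha,\beta\}$. The same holds for $\beta$. The two resulting matrices are orthogonally conjugate, which proves (2). The admissible $O$ form a compact set, and we choose one measurably in $(\alpha,\beta)$.

**STEP 2 (Shift by a multiple of an orthogonal matrix).** Let $H$ be $k\times k$ standard Gaussian. Its symmetric part $X$ and its antisymmetric part $Y$ are independent. Choosing the signs of the eigenvectors at random, write $X=U\operatorname{diag}(\alpha)U^\top$, with $U$ Haar distributed and independent of $\alpha$.

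Draw an independent copy $\alpha'$ of $\alpha$. Let $\beta=\alpha'+t$ and $s=\sup_x|\mathcal N_\alpha(x)-\mathcal N_\beta(x)|$, and take $O$ from (2). Define

$$H'=UO\operatorname{diag}(\alpha')(UO)^\top+Y.$$

Given $(\alpha,\alpha',Y)$, the matrix $UO$ is Haar distributed. Hence $H'$ is standard Gaussian. By (2), $\operatorname{rank}(tI+H'-H)\le2s$.

It remains to bound $s$. Split the entries of $X$ into the independent groups $\{X_{ij}:j\ge i\}$, $i=1,\dots,k$. Changing one group leaves a principal submatrix of order $k-1$ intact. By Cauchy interlacing, this changes $\mathcal N_\alpha(x)$ by at most one. McDiarmid's inequality gives

$$\mathbb P\big(|\mathcal N_\alpha(x)-\mathbb E\mathcal N_\alpha(x)|>u\big)\le2e^{-2u^2/k}.$$

Apply this at the points where the continuous function $\mathbb E\mathcal N_\alpha$ equals $1,\dots,k-1$. By monotonicity, $\sup_x|\mathcal N_\alpha-\mathbb E\mathcal N_\alpha|\le u+1$ except with probability $2ke^{-2u^2/k}$. The same holds for $\beta$, and (F4) gives $|\mathbb E\mathcal N_\alpha-\mathbb E\mathcal N_\beta|\le C|t|\sqrt k$. So, with probability at least $1-\delta$,

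$$\operatorname{rank}(tI+H'-H)\le C\big(|t|\sqrt k+\sqrt{k\log(2k/\delta)}\big). \tag{3}$$

To shift by $tO_0$ with $O_0$ orthogonal, apply this construction to $O_0^\top H$ and multiply the result by $O_0$.

**STEP 3 (Diagonal matrices).** If $|v_1|,|v_2|\le t$, then

$$\operatorname{diag}(v_1,v_2)=\tfrac{v_1+v_2}2I+\tfrac{v_1-v_2}2\operatorname{diag}(1,-1).$$

For $|a|\le t$ we have $aI=\frac t2(O+O^\top)$, where $O$ is the plane rotation with cosine $a/t$. Hence a diagonal matrix of even order $k$ with entries bounded by $t$ equals $\frac t2$ times a sum of four orthogonal matrices. We shift by it through four successive applications of Step 2. Each intermediate matrix is standard Gaussian, and the ranks add up.

**STEP 4 (General $V$).** By orthogonal invariance, we may assume that $V$ is diagonal with entries $v_1\ge\dots\ge v_n\ge0$. Split the indices into the blocks $\{2^j,\dots,2^{j+1}-1\}\cap[n]$. The entries in block $j$ are at most $t_j=v_{2^j}$. Monotonicity gives $\sum_j2^jt_j^2\le2\|V\|^2$.

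At most two blocks have odd size. Remove one index from each of them, at a total cost of $2$ in rank. Apply Step 3 independently to the corresponding principal submatrices of $G$, and keep all other entries. The result is standard Gaussian.

We use (3) at most $8n$ times, each time with failure probability $\delta/(8n)$. The total rank is at most

$$2+C\sum_j\Big(t_j2^{j/2}+\sqrt{2^j\log(2n/\delta)}\Big).$$

By Cauchy–Schwarz, $\sum_jt_j2^{j/2}\le\|V\|\sqrt{2\log_2(2n)}$. The second sum is geometric. ∎

### B.2 Proof of Lemma 2

Let $g(G)=\nabla f(x+\sigma G)$ and $v=L\sigma\sqrt{mn}$. Then $\mathbb Eg=\nabla F(x)$, and

$$\mathbb E\|g-\mathbb Eg\|^2\le\mathbb E\|g(G)-g(0)\|^2\le v^2.$$

Also $T_d(1/q)=\cosh\ell\ge2/\eta$. Since $\cosh a\le e^{a^2/2}$,

$$1-q^d\le\frac{\ell^2}{2d}\le\frac r{4n}\le\frac14. \tag{4}$$

**STEP 1 (Bias).** Let $g=\sum_{A\subseteq[n]}g_A$ be the orthogonal Hoeffding decomposition with respect to the columns. Keeping each column with probability $u$, and averaging over the replacements, multiplies $g_A$ by $u^{|A|}$. Therefore

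$$\mathbb E[\mathrm{Est}\mid G]=\sum_A\frac{T_d(q^{|A|-1})}{T_d(1/q)}\,g_A(G).$$

The coefficient is $1$ for $A=\emptyset$. For other $A$ it is at most $\eta/2$ in absolute value. Thus $\mathbb E\|\mathbb E[\mathrm{Est}\mid G]-\nabla F(x)\|^2\le\eta^2v^2/4$.

**STEP 2 (Sampling error).** The absolute values of the coefficients of $T_d$ sum to at most $3^d$. By (4), $\sum_j|w_j|\le3^dq^{-d}\eta/2\le3^d\eta$. Each $G_{j,i}$ is standard Gaussian, and they are independent given $G$. Hence the expected conditional variance of Est is at most $\sum_jw_j^2v^2/S\le\eta^2v^2/4$. Together with Step 1, this proves the first claim.

**STEP 3 (Rank).** By (4), the number of replaced columns in $G_{j,i}$ is binomial with mean at most $r/4$. By Chernoff's bound, it exceeds $r/2$ with probability at most $e^{-r/12}$. A union bound finishes the proof. ∎

## Appendix C: Analysis of MergeSkip

### C.1 Proof of Lemma 3

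The definitions and the identity $\sqrt{\kappa mn}=n\tau^{3/2}$ give

$$1\le\frac Rh=\frac{64C_1\sqrt{\kappa mn\log(2n)}}r=O\Big(\frac nr\tau^{3/2}\sqrt\Lambda\Big). \tag{5}$$

**STEP 1 (One proximal step).** Fix $k$, write $y=y^k$, and suppose that $\|\nabla F(y)\|\le4LR$. Let $p_\gamma=\operatorname{prox}_{\gamma F}(y)$ and $D_k=\|p_{1/\lambda}-y\|$.

We claim that whenever line 3 starts, $u$ is the anchor and $\|u-p_\gamma\|\le2h$. For the first value of $\gamma$ this follows from (F1).

Line 3 is inexact gradient descent on $F+\frac1{2\gamma}\|\cdot-y\|^2$. An exact step contracts the distance to $p_\gamma$ by the factor $1-\frac1{1+\gamma L}\le1-\frac1{1+\kappa}$. The errors accumulate to at most $\gamma\mu\xi/2\le\xi/2$. So all iterates stay within $3h$ of $p_\gamma$, and hence within $5h\le\rho$ of the anchor. The last iterate satisfies $\|u-p_\gamma\|\le\xi\le h$.

For the next value $\gamma'$, (F1) gives

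$$\|p_{\gamma'}-p_\gamma\|\le\frac{h\,\|p_\gamma-y\|}{\|u-y\|+h}\le h,$$

which proves the claim.

Each uncapped update multiplies $\gamma$ by at least $1+h/(D_k+2h)$. The total increase needed is at most a factor $4\kappa R/h=e^{O(\Lambda)}$. So lines 2–4 make $O(\Lambda(1+D_k/h))$ Steps and end with $\|x^{k+1}-p_{1/\lambda}\|\le\xi$.

**STEP 2 (Lyapunov function).** Let $x^\star$ minimize $F$, let $F^\star=F(x^\star)$, and define

$$\Psi^k=F(x^k)-F^\star+\frac\mu4\|z^k-x^\star\|^2.$$

By strong convexity, every point $w$ of the segment $[x^k,z^k]$ satisfies

$$\|w-x^\star\|^2\le4\Psi^k/\mu. \tag{6}$$

Drop the index $k$, and write $p=p_{1/\lambda}$ and $g=\lambda(y-p)=\nabla F(p)$. Combining strong convexity at $p$ with $\|v-p\|^2\ge\frac12\|v-y\|^2-\|y-p\|^2$ and $\mu\le\lambda$, we get, for all $v$,

$$F(v)\ge F(p)+\frac{\|g\|^2}{2\lambda}+\langle g,v-y\rangle+\frac\mu4\|v-y\|^2. \tag{7}$$

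Put $w=(1-\theta)z+\theta y$ and $e=\lambda(p-x^+)$, so that $\|e\|\le\lambda\xi$. Since $\theta^2/\mu=1/(8\lambda)$, line 5 reads $z^+=w-\frac{2\theta}\mu(g+e)$. Expanding the square and using convexity of $\|\cdot\|^2$,

$$\frac\mu4\|z^+-x^\star\|^2\le\frac{(1-\theta)\mu}4\|z-x^\star\|^2+\frac{\theta\mu}4\|y-x^\star\|^2-\theta\langle g+e,w-x^\star\rangle+\frac{\|g\|^2+\|e\|^2}{4\lambda}.$$

The definition of $y$ gives $\theta(w-x^\star)=(1-\theta)(y-x)+\theta(y-x^\star)$. Add (7) at $v=x$ with weight $1-\theta$, and at $v=x^\star$ with weight $\theta$. This yields

$$F(p)-F^\star+\frac\mu4\|z^+-x^\star\|^2\le(1-\theta)\Psi-\frac{\|g\|^2}{4\lambda}+\frac{\lambda\xi^2}4+\theta\lambda\xi\|w-x^\star\|.$$

By (6) and Young's inequality, the last term is at most $\frac\theta2\Psi+\kappa L\xi^2$. By smoothness, $F(x^+)\le F(p)+\frac{\|g\|^2}{8\lambda}+2\lambda\xi^2+\frac L2\xi^2$. Since $\|g\|=\lambda D_k$ and $4\kappa L\xi^2\le\Delta/(4N)$,

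$$\Psi^{k+1}\le\Big(1-\frac\theta2\Big)\Psi^k-\frac\lambda8D_k^2+\frac\Delta{4N}. \tag{8}$$

**STEP 3 (Unrolling).** By (1) and strong convexity, $\Psi^0\le\frac32\cdot\frac98\Delta\le2\Delta$. If $\Psi^k\le3\Delta$, then (6) gives $\|\nabla F(y^k)\|\le4LR$, which is the hypothesis of Step 1. By induction, (8) holds and $\Psi^k\le2\Delta+k\Delta/(4N)$ for all $k$.

Unrolling (8) gives $\Psi^N\le2e^{-3}\Delta+\Delta/4\le3\Delta/8$. By (1), $f(x^N)-f^\star\le\Delta/2$.

Summing (8) gives $\sum_kD_k^2\le24\Delta/\lambda=24R^2/\tau^2$. By Cauchy–Schwarz, $\sum_kD_k=O(R/\sqrt\tau)$. By (5), the number of Steps is

$$O\Big(\Lambda N+\frac{\Lambda R}{h\sqrt\tau}\Big)=O\Big(\frac nr\tau\Lambda^{3/2}\Big).$$

Each Step is preceded by $O(\kappa\Lambda)$ Queries, so there are $e^{O(\Lambda)}$ operations in all. ∎

### C.2 Proof of Lemma 4

The difficulty is that the query points depend on earlier answers, and hence on $G$. We remove this dependence by comparison with an ideal run. Stop every run after $Q$ operations, and set

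$$\delta'=\frac\delta{4J},\qquad\nu=\frac{\mu\xi\,\delta'}{2Q\sqrt{mn}},\qquad\eta=\frac{\nu\,\delta'}{QL\sigma\sqrt{mn}}.$$

Since $L\sigma\sqrt{mn}=\mu R\sqrt\kappa/2$, (5) gives $\log(1/\eta)=O(\Lambda)$.

**STEP 1 (An ideal run).** In the ideal run, rank limits are ignored. Query$(x)$ computes Est as usual but returns $\nabla F(x)+\nu Z$. Condition on all the matrices $Z$. The operations and their arguments are then deterministic. By Lemma 1 and induction, every $G$ and $G'$ in the run is standard Gaussian. So Lemmas 1 and 2 apply to each operation.

**STEP 2 (The ideal run is legal).** By Markov's inequality, all $\|\nu Z\|$ are at most $\mu\xi/2$, except with probability $\delta'$. In that case Lemma 3 shows that each shift $V$ has $C_1\|V\|\sqrt{\log(2n)}\le r/4$.

For $C$ large we also have $C_1\sqrt{n\log(2nQ/\delta')}\le r/4$. By Lemma 1, all matrices $V+G'-G$ have rank at most $r/2$, except with probability $\delta'$.

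Next, $d=O(n\Lambda^2/r)=O(r/C^2)$ and $\Lambda\le r/C$. Hence $Q(d+1)Se^{-r/12}\le\delta'$ for $C$ large. By Lemma 2, all matrices $G_{j,i}-G'$ have rank at most $r/2$, except with probability $\delta'$.

A Step merges $\sigma(V+G'-G)$. A Query evaluates the adapters $\sigma(V+G'-G)+\sigma(G_{j,i}-G')$. Outside the three exceptional events, all of these have rank at most $r$.

**STEP 3 (Coupling).** Run the real and the ideal process with the same internal randomness until their answers first differ. At a Query the two answers have laws $N(\mathrm{Est},\nu^2I)$ and $N(\nabla F(x),\nu^2I)$. They can be coupled to differ with probability at most $\|\mathrm{Est}-\nabla F(x)\|/\nu$.

Up to the first disagreement, Est is the same in both runs. Applying Lemma 2 in the ideal run, the probability of any disagreement is at most $Q\eta L\sigma\sqrt{mn}/\nu=\delta'$. The total failure probability is at most $4\delta'=\delta/J$. ∎

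## Appendix D: Proof of Theorem 2

The notation in this appendix is independent of Appendices B and C.

### D.1 A subspace far from low-rank matrices

**Lemma 5.** For $n\ge100$ there is a subspace $E\subset\mathbb R^{n\times n}$ of dimension $D=\lfloor n^2/100\rfloor$ whose orthogonal projection $P_E$ satisfies

$$\|P_EX\|\le\tfrac12\|X-P_EX\|\qquad\text{whenever }\operatorname{rank}X\le n/100.$$

*Proof.* Let $A:\mathbb R^D\to\mathbb R^{n\times n}$ be standard Gaussian. Let $\mathcal T$ be the set of unit-norm matrices of rank at most $n/100$. For $X\in\mathcal T$ we have $\langle G,X\rangle\le\frac{\sqrt n}{10}\|G\|_{\rm op}$. So (F5) gives

$$\mathbb E\sup_{X\in\mathcal T}\|A^\top X\|\le\frac n{10}+\frac n5,\qquad\mathbb E\,s_{\min}(A)\ge\frac{9n}{10}.$$

Some injective $A$ therefore has $\sup_{\mathcal T}\|A^\top X\|\le s_{\min}(A)/3$. Its range $E$ satisfies $\|P_EX\|\le1/3$ on $\mathcal T$, which implies the claim. ∎

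### D.2 The hard instance

Set

$$K=\Big\lfloor\frac\tau{128}\Big\rfloor,\quad b=\Big\lfloor\frac mn\Big\rfloor,\quad p=1+\frac Kb,\quad N_0=\Big\lceil\frac K6\log\frac1\varepsilon\Big\rceil,\quad N=N_0+K,$$

$$s_k=\Big(1-\frac1K\Big)^{k-1},\quad M=16K,\quad\mu_0=\frac1{M^2},\quad\omega=\frac1{M\sqrt p},\quad\gamma=\frac1{16p}.$$

For $C$ large, $K\ge2$ and $N\le D/2$.

Split the first $bn$ rows into $b$ blocks of size $n\times n$. Assign the indices $1,\dots,N$ to the blocks cyclically. Let $B_i$ be the projection onto the block of index $i$, and write $\|X\|_{[i]}=\|B_iX\|$. Summing geometric series and using $(1-1/K)^b\le(1+b/K)^{-1}$, we get, for all $k$ and $i$,

$$\sum_{j\ge k}s_j\le Ks_k,\qquad\sum_{j\ge k:\,B_j=B_i}s_j\le ps_k. \tag{9}$$

Let $\mathcal E$ be the space of matrices whose blocks all lie in $E$ and whose remaining rows vanish. Let $P$ be the projection onto $\mathcal E$. Draw orthonormal $U_1,\dots,U_N\in\mathcal E$ uniformly at random, subject to $U_i$ being supported on the block of $i$.

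Let $\Pi_k$ project onto the orthogonal complement of $U_1,\dots,U_{k-1}$ in $\mathcal E$. Define

$$S_k=(I-P)+\omega\Pi_k,\qquad Z_k=-M\sum_{j<k}s_jU_j.$$

The operators $S_k$ and $B_i$ all commute. For $k\le i\le N$, define the penalty

$$\Gamma_{k,i}(W)=5s_i\max\{s_k,\|S_kW\|_{[i]}\}.$$

It is convex in $W$ and nonincreasing in $k$. For $k\le N$, let

$$\ell_k(W)=\frac{\mu_0}2\|W-Z_k\|^2+s_k\langle U_k,W\rangle+2\Gamma_{k,k}(W)+3\sum_{i=k+1}^N\Gamma_{k,i}(W),$$

and let $\ell_{N+1}(W)=\frac{\mu_0}2\|W-Z_{N+1}\|^2$.

Let $\varphi_k=\max_{j\le k}\ell_j$, and let $f_k$ be its Moreau envelope with parameter $\gamma$. The function $f_k$ depends only on $U_1,\dots,U_k$. The hard instance is $f=f_{N+1}$, with $W^0=0$.

**Lemma 6.** The loss $f$ has condition number at most $\kappa$, and $f^\star=0$ and $f(0)\le16K$. Also $\omega^2\ge1/\kappa$.

*Proof.* By (F2), the condition number is at most $1+16pM^2=1+4096(K^2+K^3/b)$. This is at most $\kappa$, because $K\le\tau/128$ and $b\ge m/(2n)$. In particular, $\omega^{-2}=pM^2\le\kappa$.

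By (9), $\|S_kZ_{N+1}\|_{[i]}^2\le\omega^2M^2ps_k^2=s_k^2$. Hence, for $k\le N$,

$$\ell_k(Z_{N+1})\le(K/2-M+15K)s_k^2\le0.$$

Since $\ell_{N+1}\ge0$ and $\ell_{N+1}(Z_{N+1})=0$, we get $f^\star=0$. Finally, $f(0)\le\max_k\ell_k(0)\le K/2+15K$. ∎

After translating and rescaling, it suffices to prove Theorem 2 for this family with $\Delta=16K$.

### D.3 A low-rank neighborhood reveals one direction

Call $W$ *$k$-blind* if

$$|\langle U_i,W\rangle|\le2\|S_kW\|_{[i]}\qquad\text{for all }i=k,\dots,N.$$

**Lemma 7.** Let $k\le N_0$ and let $W$ be $k$-blind. Then $f(W)=f_k(W)$, $\nabla f(W)=\nabla f_k(W)$, and $f(W)>16K\varepsilon$.

*Proof.* Let $W'=\operatorname{prox}_{\gamma\varphi_k}(W)$.

**STEP 1 (The proximal point).** A subgradient of $\Gamma_{j,i}$ at $W'$ has the form $aB_iS_j^2W'$ with $0\le a\le5s_i/s_j$. By (9), a subgradient of the penalty part of $\ell_j$ is therefore $A_jW'$, with $0\preceq A_j\preceq15pI$. The optimality condition for $W'$ gives convex weights $\pi_1,\dots,\pi_k$ such that

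$$W=\mathcal AW'+\gamma\pi_ks_kU_k+Y,\qquad\mathcal A=(1+\gamma\mu_0)I+\gamma\sum_j\pi_jA_j,$$

where $Y\in\operatorname{span}(U_1,\dots,U_{k-1})$.

Here $I\preceq\mathcal A\preceq2I$. The operator $\mathcal A$ commutes with $S_k$ and with each $B_i$, and every $U_i$ is an eigenvector of it. Also $S_kY=0$. So, for $i\ge k$,

$$|\langle U_i,W'\rangle|\le|\langle U_i,W\rangle|+\gamma s_k,\qquad\|S_kW\|_{[i]}\le2\|S_kW'\|_{[i]}+\gamma s_k.$$

Write $\Gamma_i=\Gamma_{k,i}(W')$. Since $W$ is $k$-blind and $3\gamma\le1$,

$$s_i|\langle U_i,W'\rangle|\le s_i\big(4\|S_kW'\|_{[i]}+s_k\big)\le\Gamma_i\qquad(i\ge k). \tag{10}$$

**STEP 2 (Later pieces are inactive).** Let $q_j=\frac{\mu_0}2\|W'-Z_j\|^2$. For $i\ge k$, (10) and $\Gamma_i\ge5s_i^2$ give

$$q_{i+1}-q_i=\frac{s_i\langle U_i,W'\rangle}M+\frac{s_i^2}2\le\Gamma_i.$$

Using (10) and $\Gamma_{j,i}\le\Gamma_{k,i}$, we obtain, for $k<j\le N+1$,

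$$\ell_j(W')\le q_k+\sum_{i=k}^{j-1}\Gamma_i+3\sum_{i=j}^N\Gamma_i\le q_k+\Gamma_k+3\sum_{i=k+1}^N\Gamma_i\le\ell_k(W').$$

Thus $\varphi_{N+1}\ge\varphi_k$ everywhere, with equality at $W'$. So $W'$ is also the proximal point of $\varphi_{N+1}$ at $W$. By (F2), the values and gradients of $f$ and $f_k$ agree at $W$.

**STEP 3 (The loss is still large).** By the last display and $k+K\le N$,

$$f(W)\ge\ell_k(W')\ge\sum_{i=k}^N\Gamma_i\ge5s_k\sum_{i=k}^{k+K-1}s_i\ge5(1-e^{-1})Ks_k^2\ge3Ks_k^2.$$

Since $(1-1/K)^K\ge1/4$ and $k-1\le\frac K6\log\frac1\varepsilon$, we have $s_k^2\ge\sqrt\varepsilon\ge10\varepsilon$. ∎

**Lemma 8.** Condition on $U_1,\dots,U_{k-1}$ and fix a matrix $W^\circ$. With probability at least $1-2Ne^{-D/(4\kappa)}$, every $W$ with $\operatorname{rank}(W-W^\circ)\le n/200$ is $k$-blind.

*Proof.* Fix $i\ge k$. Consider the matrices $X$ supported on the block of $i$ with $\operatorname{rank}(X-B_iW^\circ)\le n/200$. This set is closed, and by Lemma 5 the function $\|S_kX\|$ is coercive on it. Let $\bar X$ be a minimizer, chosen as a measurable function of $W^\circ$ and $U_1,\dots,U_{k-1}$.

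Conditionally, $U_i$ is uniform on the unit sphere of the range of $B_i\Pi_k$, which has dimension at least $D/2$. By (F6) and Lemma 6, except with probability $2e^{-D/(4\kappa)}$,

$$|\langle U_i,\bar X\rangle|\le\omega\|\Pi_k\bar X\|\le\|S_k\bar X\|.$$

Now let $\operatorname{rank}(W-W^\circ)\le n/200$ and put $X=B_iW$. By minimality, $\|S_k\bar X\|\le\|S_kX\|$. Also $\operatorname{rank}(X-\bar X)\le n/100$, so Lemma 5 gives

$$\|P(X-\bar X)\|\le\tfrac12\|(I-P)(X-\bar X)\|\le\tfrac12\big(\|S_kX\|+\|S_k\bar X\|\big)\le\|S_kX\|.$$

Hence

$$|\langle U_i,W\rangle|\le|\langle U_i,\bar X\rangle|+\|P(X-\bar X)\|\le2\|S_kW\|_{[i]}.$$

A union bound over $i$ finishes the proof. ∎

### D.4 Conclusion of the proof

Let $T_0=\lfloor n/(200r)\rfloor\ge n/(400r)$. For $c$ small, $T\le N_0T_0$. By adding zero merges, we may assume that $T=N_0T_0$. Split the links into $N_0$ batches of length $T_0$. Every point evaluated in batch $k$, and the weights at its end, differ from $W^{(k-1)T_0}$ by a matrix of rank at most $n/200$.

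Fix the internal randomness of the method. Consider the auxiliary run in which batch $k$ is answered with $f_k$ in place of $f$. In this run, $W^{(k-1)T_0}$ depends only on $U_1,\dots,U_{k-1}$. By Lemma 8, all points of batch $k$ are $k$-blind, for every $k\le N_0$, except with probability

$$2N^2e^{-D/(4\kappa)}\le\frac1{10}.$$

Here we used $N\le\kappa/\varepsilon$ and $n^2\ge C\kappa\log(\kappa/\varepsilon)$.

Outside this event, Lemma 7 shows that every answer in the auxiliary run is also the answer of $f$. The auxiliary run is therefore the true run. Its output is $N_0$-blind, so $f(W^T)-f^\star>\varepsilon\Delta$, again by Lemma 7.

The success probability, averaged over $U_1,\dots,U_N$, is thus at most $1/10$. Some fixed choice of these directions attains this bound. ∎
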